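# The Number of Pairs Needed to Achieve Statistical Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A pairwise learning problem on $n$ samples has about $n^2$ loss terms. For Euclidean convex models and VC classes, $O(n)$ of them suffice to reach accuracy about $n^{-1/2}$. We determine how many are needed for general hypothesis classes. Let $v(t)$ bound the fat-shattering dimension of the class when all arguments but one are fixed. For Lipschitz losses on $k$-tuples, the minimax number of loss evaluations needed for excess risk $\varepsilon$ is
$$\Big(\sup_{t\ge\varepsilon}\ t\,v(t)/\varepsilon\Big)^k,$$
up to logarithmic factors and a constant factor in $\varepsilon$. A chained doubly stochastic gradient algorithm (ChainDSG) attains this bound and the optimal sample size simultaneously. The lower bound holds for adaptive, improper learners with unlimited samples.

For pairs and $v(t)\asymp t^{-p}$ with $p\le2$, statistical accuracy costs $n^{\max(1,p)}$ evaluations, so near-linear cost ends exactly at $p=1$. Strong convexity reduces the number of samples but not the number of evaluations. The cost of statistical accuracy then becomes $n^{4\max(1,p)/(2+p)}$, which is never below $n^{4/3}$.

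## Introduction

In ranking, AUC maximization and similarity learning, each loss term involves two samples. A learner therefore spends two resources: samples, and evaluations of the loss on pairs of samples. An evaluation may be a gradient computation, an experiment or a human comparison.

Gu, Huo, and Huang (2019) proposed to measure an algorithm by the number of evaluations it needs to reach the *statistical accuracy* of the whole sample. They obtained accuracy $O(n^{-1/2})$ from $O(n)$ doubly stochastic gradients for smooth regularized problems in $\mathbb R^d$. Their stated goal was a method for general losses and general hypotheses. This leaves a basic question: what does statistical accuracy cost in that generality?

The question has no univariate counterpart. The accuracy of the complete empirical risk is controlled by the *sections* $x\mapsto h(x,x')$ of the hypotheses. Existing bounds for sampled pairs instead use the complexity of $h$ as a function of the whole pair. The latter can be infinite even when the sections have VC dimension one.

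We answer the question in terms of the sections alone. Table 1 gives the answer for pairs and polynomial dimension growth.

**Table 1:** Minimax accuracy and its cost for $v(t)\asymp t^{-p}$, up to logarithmic factors. Every entry is both an upper and a lower bound.

| Sections | Convex loss: accuracy | Evaluations | Strongly convex loss: accuracy | Evaluations |
|---|---|---|---|---|
| $0\le p\le1$ | $n^{-1/2}$ | $n$ | $n^{-2/(2+p)}$ | $n^{4/(2+p)}$ |
| $1\le p\le2$ | $n^{-1/2}$ | $n^{p}$ | $n^{-2/(2+p)}$ | $n^{4p/(2+p)}$ |
| $p\ge2$ | $n^{-1/p}$ | $n^2$ | $n^{-1/p}$ | $n^2$ |

**Contributions.**

1. We determine the feasible budgets of samples and evaluations for every dimension bound $v$, every arity $k\ge2$, and both convex and strongly convex losses (Theorems 3 and 4).
2. We prove fast generalization rates from assumptions on the sections alone (Theorem 1).
3. For convex losses, we show that ChainDSG is optimal up to logarithms among uniform sampling methods on *each* class and *each* data set (Theorem 5).

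Our cost is the number of oracle evaluations. ChainDSG builds nets of the hypothesis class without evaluating the loss, and this can take exponential time. We do not claim a polynomial-time implementation.

**Organization.** After reviewing related work, we define the problem and analyze its statistical accuracy. We then present ChainDSG, its complexity, the lower bounds and two examples. All proofs are in the Appendix.

## Related Work

### Stochastic Optimization and Sampled Pairs

Besides Gu, Huo, and Huang (2019), Yang et al. (2021) obtained linear gradient complexity for Euclidean pairwise problems, including nonsmooth ones. Clémençon, Colin, and Bellet (2016) showed that $O(n)$ sampled tuples preserve the learning rate when the loss class is VC major on the space of tuples. Davy, Clémençon, and Laclau (2026) treated nonuniform designs, with bounds in terms of covering numbers of the parameter space. These works give sufficient conditions for linear cost, and all of them constrain the model on whole tuples.

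### Learning on Product Spaces

Uniform convergence under product measures can be proved one coordinate at a time (Cai and Daskalakis 2017; Livni and Mansour 2019; Coregliano and Malliaris 2024). For binary sections of VC dimension $d$, this uses about $d/\varepsilon^2$ samples and all $(d/\varepsilon^2)^k$ tuples. In that special case our bound is $\widetilde O((d/\varepsilon)^k)$.

Coregliano and Malliaris (2025) and Chernikov and Towsner (2025) established packing properties under product measures. Holzman, Moran, and Shlimovich (2026) discretized binary classes on a random grid, and used permutation graphs to show that empirical means can fail. Our Lemma 1 is a real-valued form of their grid idea, and our hard class generalizes permutation graphs. These papers do not determine the number of loss evaluations.

### Chaining and Aggregation

Exponential weights on a tree of nets appear in Cesa-Bianchi et al. (2017). Truncating chaining increments goes back at least to Ossiander (1987), and Bartl and Mendelson (2025) combine chaining with robust mean estimation. For fast rates we use the variance penalty of $Q$-aggregation (Lecué and Rigollet 2014) and offset Rademacher averages (Liang, Rakhlin, and Sridharan 2015). The accuracy exponents in Table 1 are the familiar univariate ones; see Rakhlin, Sridharan, and Tsybakov (2017) for the square loss.

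## Generalized Pairwise Learning Problem

Fix $k\ge2$; pairwise learning is the case $k=2$. Throughout, $C$ denotes constants depending only on $k$.

Let $z_i=(x_i,y_i)$, $i\le n$, be i.i.d., with $n\ge2k$. Let $\mathcal H$ be a class of functions $\mathcal X^k\to[0,1]$. For measurability, we assume that it has a countable pointwise dense subclass. Each tuple $\mathbf z$ carries a loss $\phi_{\mathbf z}:[0,1]\to\mathbb R$.

Let $\mu$ be uniform on the $k$-tuples $e$ of distinct indices in $[n]$. Write $h(e)$ and $\phi_e$ for the corresponding prediction and loss. The expected and empirical risks are
$$\mathcal L(h)=\mathbb E\,\phi_{\mathbf z}(h(\mathbf x)),\qquad \mathcal L_n(h)=\mu[\phi_e(h(e))].$$

The learner knows $\mathcal H$ and sees the sample, but the loss is a black box. An **evaluation** returns a subgradient $\phi_e'(u)\in[-1,1]$ at a chosen $e$ and $u$. Our lower bounds hold even if it returns the whole function $\phi_e$.

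**Assumption 1 (Loss).** Every $\phi_{\mathbf z}$ is 1-Lipschitz and $\alpha$-strongly convex, for a known $\alpha\in[0,1/4]$. The case $\alpha=0$ is ordinary convexity.

A class $t$-shatters a set $A$ if there are levels $r_x$ such that, for every $A'\subseteq A$, some member is at least $r_x+t$ on $A'$ and at most $r_x$ on $A\setminus A'$. A *section class* of $\mathcal H$ is obtained by fixing any $k-1$ arguments.

**Assumption 2 (Profile).** There is a nonincreasing $v:(0,1]\to\{1,2,\dots\}$ such that no section class $t$-shatters more than $v(t)$ points. We say that $\mathcal H$ has profile $v$.

Two functionals of the profile will govern samples and evaluations respectively:
$$N_\alpha(\varepsilon)=\sup_{\varepsilon\le t\le1}v(t)\min\Big\{\frac{t^2}{\varepsilon^2},\frac1{\alpha\varepsilon}\Big\},\qquad M(\varepsilon)=\sup_{\varepsilon\le t\le1}v(t)\,\frac t\varepsilon .$$
Here $1/0=\infty$. We take $0<\varepsilon\le1/2$ and write $\Lambda=\log(2n/\varepsilon)$.

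## Statistical Accuracy in Pairwise Learning Problems

**Definition 1 (Statistical accuracy).** A budget $(n,B)$ is *$\varepsilon$-feasible* if, for every class with profile $v$, some learner using $n$ samples and $B$ evaluations satisfies
$$\mathbb E\mathcal L(\hat h)-\inf_{h\in\mathcal H}\mathcal L(h)\le\varepsilon$$
for all distributions and all losses obeying Assumption 1. The learner may be randomized and adaptive, and $\hat h$ may be any $[0,1]$-valued function. The statistical accuracy $V_n$ is the infimum of the $\varepsilon$ for which $(n,\infty)$ is $\varepsilon$-feasible.

Fix a comparator $h^*\in\mathcal H$. For a finitely supported distribution $\pi$ on $\mathcal H$, put $h_\pi=\mathbb E_{h\sim\pi}h$ and $q_\pi=\mathbb E_{h\sim\pi}(h-h^*)^2$. Define the penalized empirical excess risk
$$D_n(\pi)=\mathcal L_n(h_\pi)-\mathcal L_n(h^*)+\frac\alpha4\,\mu[q_\pi].$$

**Theorem 1.** Under Assumptions 1 and 2, if $n\ge N_\alpha(\varepsilon/2)\Lambda^4$, then
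$$\mathbb E\sup_\pi\big[\mathcal L(h_\pi)-\mathcal L(h^*)-D_n(\pi)\big]\le C\varepsilon .$$

**Remark 1.** It therefore suffices to make $D_n$ small without knowing $h^*$. The penalty $q_\pi$ is linear in $\pi$. This is why Theorem 1 involves the profile of $\mathcal H$ and not that of its convex hull, which can be much larger.

## Chained Doubly Stochastic Gradient Algorithm

### ChainDSG Algorithm

Two hypotheses may differ slightly on many tuples or greatly on a few. To handle both cases, we measure differences by $\psi_\tau(u)=\min\{u^2/\tau,|u|\}$. Set $J=\lceil4\log_2(1/\varepsilon)\rceil$. For $0\le j\le J$, set
$$\tau_j=2^{J-j}\varepsilon,\qquad \eta_j=\frac\varepsilon J+\frac{\varepsilon^2}{\tau_j},\qquad \rho_j(h,h')=\mu[\psi_{\tau_j}(h-h')].$$
Then $\sum_{j<J}\eta_j\le2\varepsilon$. Since $2^J\ge J/\varepsilon^2$, we also have $\rho_0\le1/\tau_0\le\eta_0$ on all of $\mathcal H$. Let $\mathrm{clip}_\tau$ and $\Pi$ be the projections of $\mathbb R$ onto $[-\tau,\tau]$ and $[0,1]$.

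**Algorithm 1: Clipped tree.** Each node $a$ has a cell $\mathcal H_a$, a center $h_a\in\mathcal H_a$ and a surrogate $g_a$.

1. The root has cell $\mathcal H$, an arbitrary center, and surrogate equal to its center.
2. At a node $a$ of depth $j<J$, choose a maximal subset of $\mathcal H_a$ whose pairwise $\rho_{j+1}$-values exceed $\eta_{j+1}$. Its elements are the centers of the children of $a$.
3. Partition $\mathcal H_a$ among the children $b$ so that $\rho_{j+1}(h,h_b)\le\eta_{j+1}$ for $h\in\mathcal H_b$.
4. Set $g_b=g_a+\mathrm{clip}_{\tau_j}(h_b-h_a)$.

The tree is finite, because the hypotheses are bounded functions on finitely many tuples. Let $K_j$ be the largest number of children of a node of depth $j$, and set
$$T=\max\Big\{1,\Big\lceil\frac4\varepsilon\sum_{j<J}\tau_j\log K_j\Big\rceil\Big\}.\tag{1}$$

**Algorithm 2: ChainDSG.** Start with uniform weights $w(b\mid a)$ on the children of each node. For $i=1,\dots,T$:

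1. Let $\pi_i$ be the law of the leaf reached by descending from the root with probabilities $w$.
2. Draw $e_i\sim\mu$, set $u_i=\sum_\ell\pi_i(\ell)\,\Pi g_\ell(e_i)$, and evaluate $\phi'_{e_i}(u_i)$.
3. Put $f_i(u)=\phi'_{e_i}(u_i)\,\Pi u+\frac\alpha4(\Pi u-u_i)^2$.
4. Compute $c_i(\ell)=f_i(g_\ell(e_i))$ at leaves and $c_i(a)=\sum_bw(b\mid a)c_i(b)$ at other nodes.
5. At each node $a$ of depth $j<J$, multiply $w(b\mid a)$ by $\exp(-c_i(b)/(4\tau_j))$ and renormalize.

Output $\hat h=h_{\hat\pi}$, where $\hat\pi=T^{-1}\sum_i\pi_i$ is viewed as a distribution on the leaf centers.

### Complexity Analysis

The convergence guarantee needs no assumption on the class.

**Theorem 2.** Under Assumption 1, for every sample and every $h^*\in\mathcal H$, we have $\mathbb E D_n(\hat\pi)\le40\varepsilon$. This remains true if each evaluation uses a fresh random loss that satisfies Assumption 1 and has mean $\phi_e$.

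To bound $T$, we pass from sections to whole tuples. We use the covering theorem of Alon et al. (1997), in the form of Anthony and Bartlett (1999, Theorem 12.8). It implies that, on any $n$ or fewer points and for $0<s\le1$, each section class has a supremum-norm $s$-cover of log-cardinality at most
$$\Gamma(s)=C\,v(s/2)\log^2(2n/s).\tag{2}$$
We take $C$ large enough that $\Gamma(s)\ge\log(2n)$. Let $\nu$ be uniform on $[n]$.

**Lemma 1.** Under Assumption 2, for $t,\delta\in(0,1)$, the class $\mathcal H$ has a partition into at most $\exp\big(C\,\Gamma(t/(4k))^k\delta^{1-k}\big)$ parts such that $\nu^k(|h-h'|>t)\le\delta$ whenever $h,h'$ lie in the same part.

**Lemma 2.** Under Assumption 2, a subset of $\mathcal H$ whose pairwise $\rho_j$-values exceed $\eta_j$ has log-cardinality at most
$$C\,\frac{\varepsilon}{\tau_j}\,M\Big(\frac{\varepsilon}{8k}\Big)^k\Lambda^{4k-1}.$$

The factor $\varepsilon/\tau_j$ cancels the weight in (1), so all levels obey the same cost bound.

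**Theorem 3 (Upper bound).** Under Assumptions 1 and 2, ChainDSG makes
$$T\le C\,M\big(\varepsilon/(8k)\big)^k\Lambda^{4k}$$
evaluations. If $n\ge N_\alpha(\varepsilon/2)\Lambda^4$, its output satisfies $\mathbb E\mathcal L(\hat h)-\inf_{\mathcal H}\mathcal L\le C\varepsilon$.

**Remark 2 (Nonconvex losses).** Suppose that the loss is only 1-Lipschitz and that an evaluation reveals $\phi_e$. Use $f_i=\phi_{e_i}\circ\Pi$ and output a center drawn from $\hat\pi$. The proofs apply with $\alpha=0$ and with $\mathbb E_{h\sim\pi}\phi(h)$ in place of $\phi(h_\pi)$. Hence Theorem 3 also holds in this setting.

## Lower Bounds

### Optimality for Every Profile

**Theorem 4 (Lower bound).** Let $v$ be any profile, let $\alpha\in[0,1/4]$, and let $60k\varepsilon\le1$. If $(n,B)$ is $\varepsilon$-feasible, then
$$B\ge\frac{M(60k\varepsilon)^k}{12\cdot2^k}\qquad\text{and}\qquad n\ge\frac{N_\alpha(60k\varepsilon)}{128}.$$

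Up to logarithms and a constant factor in $\varepsilon$, the feasible budgets are therefore exactly those with $n\gtrsim N_\alpha(\varepsilon)$ and $B\gtrsim M(\varepsilon)^k$. Neither resource can substitute for the other.

**Corollary 1.** Let $v(t)\asymp t^{-p}$ with $p\ge0$. Put $a=\max(2,p)$ if $\alpha=0$, and $a=\max(1+p/2,p)$ for fixed $\alpha>0$. Then $V_n=\widetilde\Theta(n^{-1/a})$. The number of evaluations necessary and sufficient for excess risk $\widetilde O(V_n)$ is $\widetilde\Theta(n^{k\max(1,p)/a})$.

**Remark 3 (Strong convexity).** The evaluation cost does not depend on $\alpha$. Moreover, every profile satisfies $M(\varepsilon)\ge1/\varepsilon$, so for $\alpha>0$,
$$N_\alpha(\varepsilon)\le M(\varepsilon)/\sqrt{\alpha\varepsilon}\le M(\varepsilon)^{3/2}/\sqrt\alpha .$$
Thus $M^2\ge\alpha^{2/3}N_\alpha^{4/3}$, and the exponent $4/3$ in Table 1 is the smallest over all profiles. This is consistent with Gu, Huo, and Huang (2019), who target accuracy $n^{-1/2}$ for a particular family of models.

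### Optimality for Every Class

A given class may be easier than the worst class with its profile. The budget (1) adapts to it.

**Theorem 5.** Let $\alpha=0$. Fix any sample and any class whose tree has at least two leaves. Consider a method that draws at most $T/(320J)$ tuples independently from $\mu$ and observes a fresh random loss on each. For some law of convex 1-Lipschitz losses,
$$\mathbb E\mathcal L_n(\hat h)-\inf_{\mathcal H}\mathcal L_n\ge\varepsilon/(80J),$$
where $\mathcal L_n$ is defined by the mean losses.

By Theorem 2, ChainDSG reaches $40\varepsilon$ with $T$ such draws. It therefore matches every uniform sampling method, up to a factor $O(\log(1/\varepsilon))$ in cost and accuracy.

## Examples

**Ranking with an unknown link.** Suppose that the superlevel sets of each section class have VC dimension at most $d$, where $d\ge1$. Then $v(t)=\lfloor d/t\rfloor$ is a profile. Indeed, group the points of a $t$-shattered set by the multiple of $t$ in $(r_x,r_x+t]$. There are at most $1/t$ groups, and superlevel sets shatter each of them. Hence $\widetilde O(d/\varepsilon^2)$ samples and $\widetilde O(d^2/\varepsilon^2)$ pairs suffice.

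This covers all rules $g(\langle w,x\rangle,\langle w,x'\rangle)$ with $w\in\mathbb R^{d-1}$ and $g$ an arbitrary $[0,1]$-valued function monotone in each argument. On pairs, the superlevel sets of these rules have infinite VC dimension when $d\ge2$.

**Smooth similarities.** Consider the $[0,1]$-valued functions in the unit Hölder ball of order $s$ on $[0,1]^D\times[0,1]^D$, with $D/2<s<D$. By the classical entropy bound for Hölder balls, this convex class has profile $O(t^{-D/s})$. Accuracy $\widetilde O(n^{-1/2})$ is therefore attainable.

Disjoint bumps realize every $\{0,t\}$-valued function on a grid $G\times G$ with $|G|\asymp t^{-D/s}$. The class thus contains the hard instance of Theorem 4, with $t=60k\varepsilon$ and $m=d=|G|$. Reaching that accuracy takes $\widetilde\Theta(n^{D/s})$ pairs.

## Conclusion

The minimax cost of learning with a $k$-wise loss is $M(\varepsilon)^k$ evaluations, up to logarithms and constant changes of scale. For pairs with convex losses and polynomial profiles, statistical accuracy has near-linear cost exactly when $p\le1$. With strongly convex losses, its minimax cost is at least $n^{4/3}$ up to logarithms. The exact logarithmic factors remain open, as does a polynomial-time algorithm with the same evaluation cost.

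## Appendix

### Proof of Theorem 1

**Reduction to sections.** Put $F_\pi(\mathbf z)=\phi_{\mathbf z}(h_\pi(\mathbf x))-\phi_{\mathbf z}(h^*(\mathbf x))$. For $0\le r\le k$, put $G_r=F_\pi+\frac{r\alpha}{4k}q_\pi$. Let $U_r$ average the first $r$ arguments over distinct sample indices and integrate the other arguments against the population law $P$. The expression in the theorem equals
$$U_0G_0-U_kG_k=\sum_{r=1}^k(U_{r-1}G_{r-1}-U_rG_r).$$

In term $r$, move the supremum inside the averages over all arguments except the $r$th, and condition on those arguments. The remaining $m=n-r+1\ge n/2$ samples are i.i.d. Let $P_m$ be their empirical measure. With $\beta=\alpha/(16k)$ and $\bar c=(2r-1)\alpha/(8k)$, it remains to bound
$$\mathbb E\sup_\pi\big[(P-P_m)(F_\pi+\bar c\,q_\pi)-2\beta(P+P_m)q_\pi\big].$$
Introduce a ghost sample and Rademacher signs $\sigma$. The penalty is unchanged by swapping a sample point with its ghost. The display is therefore at most
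$$2\,\mathbb E\sup_\pi P_m[\sigma F_\pi-\beta q_\pi]+2\,\mathbb E\sup_\pi P_m[\sigma\bar c\,q_\pi-\beta q_\pi].\tag{3}$$

We use the contraction inequality with an additive term (Meir and Zhang 2003). For 1-Lipschitz $\chi_i$ and any $A$ not depending on $\sigma$,
$$\mathbb E\sup_\theta\Big[\sum_i\sigma_i\chi_i(u_i(\theta))+A(\theta)\Big]\le\mathbb E\sup_\theta\Big[\sum_i\sigma_iu_i(\theta)+A(\theta)\Big].$$
In the first term of (3), contraction replaces $F_\pi$ by $h_\pi-h^*$. The result is linear in $\pi$, so the supremum may be taken over point masses. The second term is already linear in $\pi$. There we first pass to point masses and then contract the map $u\mapsto\bar cu^2$, which is 1-Lipschitz on $[-1,1]$. Thus (3) is at most $4R$, where
$$R=\mathbb E\sup_{\Delta}P_m[\sigma\Delta-\beta\Delta^2]$$
and $\Delta$ ranges over the sections of $h-h^*$ at the fixed arguments.

**Chaining in one section.** Let $\theta=\min\{1,\sqrt{\varepsilon/\alpha}\}\ge\varepsilon$. For $s\in[\varepsilon,\theta]$, the definition of $N_\alpha$ gives $s^2v(s/2)\le\varepsilon^2N_\alpha(\varepsilon/2)$. Hence
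$$s^2\Gamma(s)/m\le C\varepsilon^2/\Lambda^2.\tag{4}$$

For each $s_i=2^{-i}\theta\ge\varepsilon$, approximate $\Delta$ by an element $\Delta_i$ of an $s_i$-cover from (2). The final remainder is at most $2\varepsilon$. The increments $\Delta_i-\Delta_{i-1}$ are bounded by $3s_i$ and take at most $e^{2\Gamma(s_i)}$ values. By the sub-Gaussian maximal inequality and (4), each level contributes at most $6s_i\sqrt{\Gamma(s_i)/m}\le C\varepsilon/\Lambda$. There are at most $C\Lambda$ levels.

If $\theta=1$, take $\Delta_0=0$ and discard the penalty. Otherwise use $\Delta^2\ge\Delta_0^2/2-\theta^2$. Since $\mathbb Ee^{\beta\sigma u-\beta^2u^2/2}\le1$, the top level contributes at most
$$\beta\theta^2+\frac{\Gamma(\theta)}{\beta m}\le\varepsilon+\frac{16k\,\theta^2\Gamma(\theta)}{\varepsilon m}\le C\varepsilon .$$
So $R\le C\varepsilon$. Summing over $r$ finishes the proof. ∎

### Proof of Theorem 2

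Condition on the sample.

**Approximation.** For all real $u$,
$$\mathrm{clip}_\tau(u)^2\le\tau\psi_\tau(u),\qquad|u-\mathrm{clip}_\tau(u)|\le\psi_\tau(u),\qquad|u|\le\psi_\tau(u)+\tau.\tag{5}$$
A child $b$ of a depth-$j$ node $a$ has $h_b\in\mathcal H_a$, so $\rho_j(h_b,h_a)\le\eta_j$. Summing the clipping errors along a path gives, for every leaf $\ell$,
$$\mu|\Pi g_\ell-h_\ell|\le\mu|g_\ell-h_\ell|\le2\varepsilon.\tag{6}$$
Let $\ell^*$ be the leaf whose cell contains $h^*$. By (5), $\mu|h_{\ell^*}-h^*|\le\eta_J+\tau_J\le3\varepsilon$. Therefore
$$\mu|\Pi g_{\ell^*}-h^*|\le5\varepsilon.\tag{7}$$

Now let $\ell$ be a leaf below a node $a$ of depth $j$. Then $g_\ell-g_a=\sum_{r=j}^{J-1}d_r$, where the clipped increments satisfy $|d_r|\le\tau_r$ and $\mu[d_r^2]\le\tau_r\eta_r$. Put $\kappa=(1-2^{-1/2})^{-1}$, so that $\kappa^2<12$. The triangle inequality, and Cauchy–Schwarz with weights $2^{-(r-j)/2}$, give
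$$|g_\ell-g_a|\le2\tau_j,\qquad\mu[(g_\ell-g_a)^2]\le\kappa\tau_j\sum_{r=j}^{J-1}2^{-(r-j)/2}\eta_r.\tag{8}$$

**Regret.** Each $f_i$ is 2-Lipschitz. At a node $a$ of depth $j$, put $\lambda=1/(4\tau_j)$ and $\tilde c_i(b)=c_i(b)-f_i(g_a(e_i))$. This shift does not change the update, and $|\lambda\tilde c_i(b)|\le1$ by (8).

Let $w_i$ denote the weights used in round $i$. Apply $e^{-y}\le1-y+y^2$, valid for $|y|\le1$, to the normalizing constants of the update. This gives the usual exponential weights bound: for every child $b^*$,
$$\sum_i\big(c_i(a)-c_i(b^*)\big)\le\frac{\log K_j}\lambda+\lambda\sum_i\sum_bw_i(b\mid a)\,\tilde c_i(b)^2 .$$
All the weights $w_i$ are fixed before $e_i$ is drawn. By Jensen's inequality, the conditional expectation of the inner sum is at most $4\max_\ell\mu[(g_\ell-g_a)^2]$, the maximum being over leaves below $a$. Sum along the path to $\ell^*$ and use (1) and (8):
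$$\frac1T\,\mathbb E\sum_i\big(c_i(\mathrm{root})-c_i(\ell^*)\big)\le\frac4T\sum_{j<J}\tau_j\log K_j+\kappa^2\sum_{r<J}\eta_r\le25\varepsilon.\tag{9}$$

**From regret to risk.** Fix $i$. Let $Y=\Pi g_\ell(e_i)$ with $\ell\sim\pi_i$, so that $\mathbb E_\ell Y=u_i$. Let $y^*=\Pi g_{\ell^*}(e_i)$, and write $\phi$ for the loss used in this round. Strong convexity gives
$$\begin{aligned}c_i(\mathrm{root})-c_i(\ell^*)&=\phi'(u_i)(u_i-y^*)+\tfrac\alpha4\big(\mathrm{Var}_\ell Y-(u_i-y^*)^2\big)\\&\ge\phi(u_i)-\phi(y^*)+\tfrac\alpha4\,\mathbb E_\ell(Y-y^*)^2 .\end{aligned}$$

Replace $Y$ by $h_\ell(e_i)$, and hence $u_i$ by $h_{\pi_i}(e_i)$. Also replace $y^*$ by $h^*(e_i)$. The last line changes by at most $2\mathbb E_\ell|Y-h_\ell(e_i)|+2|y^*-h^*(e_i)|$. By (6) and (7), this has conditional expectation at most $14\varepsilon$.

After the replacement, the conditional expectation of the last line is $D_n(\pi_i)$. This is also true for fresh random losses. Since $D_n$ is convex, (9) yields $\mathbb ED_n(\hat\pi)\le39\varepsilon$. ∎

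### Proof of Lemma 1

Put $s=t/(4k)$, $\Gamma=\Gamma(s)$ and $\delta'=2^{-k}\delta$. On each of the $kn^{k-1}$ axis-parallel lines of $[n]^k$, fix an $s$-cover of the section class of size at most $e^\Gamma$. Assign to each $h$ a representative in each cover.

Let $\mathcal A$ consist of the subsets $\{|g-g'|>4rs\}$ of $[n]$, where $1\le r<k$ and $g,g'$ belong to the cover of one line. Then $\log|\mathcal A|\le C\Gamma$.

Draw a multiset $S$ of $m$ independent uniform indices, with empirical measure $\nu_S$. If $\nu(A)>\delta'$, Chernoff's bound gives $\Pr(\nu_S(A)<\nu(A)/2)\le e^{-m\delta'/8}$. So for some $m\le C\Gamma/\delta$ we can fix $S$ such that
$$\nu(A)\le2\nu_S(A)+\delta'\quad\text{for all }A\in\mathcal A.\tag{10}$$

Partition $\mathcal H$ by the representatives on the lines $[n]\times\{\mathbf i\}$ with $\mathbf i\in S^{k-1}$. There are at most $\exp(\Gamma m^{k-1})$ parts, as required.

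Let $h,h'$ lie in one part, and put $\Delta=|h-h'|$. On any line, their representatives $g,g'$ satisfy
$$\{\Delta>(4r+2)s\}\subseteq\{|g-g'|>4rs\}\subseteq\{\Delta>(4r-2)s\}.$$
By (10), on every line and for $1\le r<k$,
$$\nu(\Delta>(4r+2)s)\le2\nu_S(\Delta>(4r-2)s)+\delta'.\tag{11}$$

Define $a_r=(\nu^{r+1}\otimes\nu_S^{k-1-r})(\Delta>(4r+2)s)$. The shared representatives give $a_0=0$. Apply (11) in coordinate $r+1$ and integrate the other coordinates to get $a_r\le2a_{r-1}+\delta'$. Hence $a_{k-1}\le\delta$. Since $(4k-2)s\le t$, the lemma follows. ∎

### Proof of Lemma 2

Write $\tau=\tau_j$. Let $t$ range over the values $\varepsilon,2\varepsilon,4\varepsilon,\dots$ below 1; there are at most $J$ of them. For $0\le\Delta\le1$,
$$\psi_\tau(\Delta)\le\frac{\varepsilon^2}\tau+\sum_t\psi_\tau(2t)\,\mathbf 1\{\Delta>t\}.\tag{12}$$

Set $\delta_t=\varepsilon/(2^kJ^2\psi_\tau(2t))$. Apply Lemma 1 at each $t$ with $\delta_t<1$, and take the common refinement of the partitions. Within a part, $\nu^k(|h-h'|>t)\le\delta_t$ for every $t$; this is automatic when $\delta_t\ge1$.

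Since $n\ge2k$, we have $\mu\le2^k\nu^k$. So (12) gives $\rho_j(h,h')\le\varepsilon^2/\tau+\varepsilon/J=\eta_j$ within each part. A separated set therefore has at most one element per part.

It remains to count the parts. Because $k\ge2$, we can use both branches of $\psi_\tau$:
$$\psi_\tau(2t)^{k-1}\le\frac{(2t)^2}{\tau}\,(2t)^{k-2}=\frac{(2t)^k}\tau .$$
By (2) and the definition of $M$, we also have $t\,\Gamma(t/(4k))\le C\varepsilon M(\varepsilon/(8k))\Lambda^2$. The logarithm of the number of parts is thus at most
$$C\sum_t\frac{J^{2k-2}}{\varepsilon^{k-1}\tau}\big(t\,\Gamma(t/(4k))\big)^k\le C\,\frac\varepsilon\tau\,M(\varepsilon/(8k))^kJ^{2k-1}\Lambda^{2k}.$$
Finally, $J\le C\Lambda$. ∎

### Proof of Theorem 3

Lemma 2 at level $j+1$ gives $\tau_j\log K_j\le C\varepsilon M(\varepsilon/(8k))^k\Lambda^{4k-1}$. Substituting into (1) bounds $T$. Theorems 1 and 2 give $\mathbb E\mathcal L(\hat h)-\mathcal L(h^*)\le C\varepsilon$ for every $h^*\in\mathcal H$. ∎

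### Proof of Theorem 4

Put $\delta=60k\varepsilon$. Fix $t\in[\delta,1]$ and let $d=v(t)$.

**Evaluations.** Let $m=\lfloor td/\delta\rfloor\ge d$ and $q=d/(2km)\le1/4$. The samples are uniform on $\mathcal X=[m]$. Let $\mathcal H$ consist of the functions $t\mathbf 1_A$, where $A\subseteq[m]^k$ has at most $d$ points on each axis-parallel line. Its sections shatter at most $d$ points at scales up to $t$, and none at larger scales. So it has profile $v$.

Draw a hidden table of independent Bernoulli$(q)$ variables $\xi_{\mathbf x}$, and set
$$\phi_{\mathbf x}(u)=\tfrac13\big[(q-\xi_{\mathbf x})u+(u-t)_+\big]+\tfrac\alpha2u^2 .$$
This loss satisfies Assumption 1.

Let $A$ contain each $\mathbf x$ with $\xi_{\mathbf x}=1$ such that all $k$ lines through it contain at most $d$ ones. By Markov's inequality, a given line through $\mathbf x$ has $d$ or more other ones with probability at most $mq/d=1/(2k)$. Hence $\Pr(\mathbf x\in A)\ge q/2$. We have $\phi_{\mathbf x}(0)=0$ everywhere and $\phi_{\mathbf x}(t)\le-t/4+t/8$ on $A$. Since $t\mathbf 1_A\in\mathcal H$,
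$$\mathbb E\inf_{\mathcal H}\mathcal L\le-tq/16 .$$

Allow the learner to query any $B$ table entries adaptively. Given its transcript, each unqueried entry is still Bernoulli$(q)$, so any prediction there has nonnegative expected loss. The loss is also nonnegative on queried zeros, and it is at least $-t/3$ on queried ones. The expected number of queried ones is at most $qB$. Therefore
$$\mathbb E\mathcal L(\hat h)\ge-\frac{tqB}{3m^k}.$$

If $B\le m^k/12$, the expected excess risk is at least $5tq/144\ge5\delta/(288k)>\varepsilon$. The same then holds for some fixed table. Feasibility thus requires $B>m^k/12\ge(td/(2\delta))^k/12$. Taking the supremum over $t$ proves the first claim.

**Samples.** This part is Assouad's argument. Let $s=\min\{t,\sqrt{\delta/\alpha}\}\ge\delta$ and $b=\delta/s\le1$. Take $\mathcal X=[d]$ and $\mathcal H=\{\mathbf x\mapsto s\mathbf 1_A(x_1):A\subseteq[d]\}$, which has profile $v$.

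Draw $\omega$ uniformly from $\{\pm1\}^d$. Let $x$ be uniform, and let $y\in\{\pm1\}$ have conditional mean $b\omega_x$. Use the loss
$$\phi_{\mathbf z}(u)=\tfrac13\big[-y_1u+(u-s)_+\big]+\tfrac\alpha2u(u-s).$$
It satisfies Assumption 1. It does not depend on $\omega$, so evaluations add no information.

Compare a prediction $u$ at $\mathbf x$ with the hypothesis $s\mathbf 1\{\omega_{x_1}=1\}$. The conditional excess loss is at least
$$\frac\delta3\,\Big|\frac{\min(u,s)}s-\mathbf 1\{\omega_{x_1}=1\}\Big|-\frac{\alpha s^2}8 .$$

Flipping one coordinate of $\omega$ gives two single-sample laws with Hellinger affinity at least $1-b^2/d$. The corresponding $n$-sample laws are therefore within total variation $\sqrt{2nb^2/d}$. If $n\le d/(128b^2)$, this is at most $1/8$, and the absolute value above has expectation at least $7/16$. The expected excess risk is then at least $7\delta/48-\delta/8=\delta/48>\varepsilon$.

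Since $d/b^2=v(t)\min\{t^2/\delta^2,1/(\alpha\delta)\}$, taking the supremum over $t$ proves the second claim. ∎

### Proof of Corollary 1

Direct maximization gives $M(\varepsilon)\asymp\varepsilon^{-\max(1,p)}$ and $N_\alpha(\varepsilon)\asymp\varepsilon^{-a}$. Apply Theorems 3 and 4 with $\varepsilon=\widetilde\Theta(n^{-1/a})$. ∎

### Proof of Theorem 5

Choose $j$ maximizing $\tau_j\log K_j$, and a node of depth $j$ with $K=K_j\ge2$ children. By (1), $T\le5J\tau_j\log K/\varepsilon$. Write $\tau,\eta,\rho$ for the quantities at level $j+1$.

The function $\sqrt{\psi_\tau}$ is increasing and concave on $[0,\infty)$ and vanishes at zero. So $\sqrt\rho$ satisfies the triangle inequality. Since $\rho\le2\rho_j$ and $\eta_j\le\eta$, distinct children satisfy $\eta<\rho(h_b,h_{b'})\le8\eta$.

Under hypothesis $b$, an evaluation at $e$ returns the loss $u\mapsto|u-h_b(e)-\tau W|$, where $W$ is a fresh standard Laplace variable. Put $\chi(u)=|u|-\tau+\tau e^{-|u|/\tau}$, which satisfies $\psi_\tau/3\le\chi\le\psi_\tau$. Direct integration shows that the excess risk of any $h$ is $\mu[\chi(h-h_b)]$. It also shows that the Kullback–Leibler divergence per observation between $b$ and $b'$ is $\mu[\chi(h_b-h_{b'})]/\tau$.

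Since $\eta\le2\varepsilon$, any $B\le T/(320J)$ observations have total divergence at most
$$8B\eta/\tau\le32B\varepsilon/\tau_j\le\tfrac12\log K.$$

We use the following consequence of Birgé's inequality (Birgé 2005). If $K\ge2$ laws have pairwise divergences at most $D$, then disjoint events $A_b$ satisfy $\min_bP_b(A_b)\le\max\{0.85,D/\log K\}$.

The events $\{\rho(\hat h,h_b)\le\eta/4\}$ are disjoint. Hence, for some $b$, the excess risk exceeds $\eta/12$ with probability at least $0.15$. Its expectation is at least $\eta/80\ge\varepsilon/(80J)$. ∎
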